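# Beyond a Single Persistence Layer: A Strict Depth Hierarchy for Topological Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Topologically-augmented graph networks alternate equivariant layers with persistent homology and return topological features to the nodes. We prove that no fixed tensor order can replace this alternation. For every prime $p$, depth $L\ge1$ and order $k\ge3$, we construct two node-labelled graphs with $k^{O(L\log p)}$ vertices. A pairwise network separates them with $L$ persistence layers over $\mathbb F_p$, but no order-$k$ network with fewer than $L$ topological layers does. The lower bound allows arbitrarily many equivariant layers, and each topological layer may compute every similarity invariant, over every field, of the matrices that its features define on $k$-tuples. The pairwise network is that of Jones et al., with one change to the treatment of ties. Some change is necessary: under their rule, on two-dimensional clique complexes, any pair separated at any depth can be separated with one persistence layer. When topological layers are confined to the clique complex, we obtain an optimal depth lower bound, linear in the number of vertices for fixed $k$ and $p$. As a consequence, nested rank operators form a strict hierarchy over infinitary counting logic.

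## 1 Introduction

The expressive power of equivariant graph networks is organized by tensor order, through the Weisfeiler–Lehman (WL) hierarchy [3, 17]. Persistent homology offers a second resource. It can be computed once, as a descriptor of the graph [1, 13], or placed inside a network, where the output of one persistence computation shapes the filtration of the next [12, 14].

Jones et al. [14] develop the second option for equivariant tensor networks. Their model learns a filtration at every layer and attributes persistence pairs to individual nodes. They prove that it exceeds 3-WL, but the proof uses one layer and a pair of graphs that differ in their numbers of 4-cliques. This leaves open the question behind the design. Does repeated interaction between the two branches achieve anything that one persistence computation, inside a sufficiently strong equivariant network, cannot?

Existing lower bounds do not answer it. One application of linear algebra over $\mathbb F_p$ already escapes every level of WL [7]. The known limits of iterated linear algebra [5, 6, 11, 16] concern graphs that remain indistinguishable at every depth. A depth separation needs graphs that yield to a weak network, yet force a far stronger one to proceed one step at a time. Appendix A discusses earlier work further.

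**Contributions.** First, we prove a *strict depth hierarchy* (Theorem 3). For fixed $L$ and $p$, removing one of $L$ topological layers can raise the required order from two to $n^{\Omega(1/L)}$ on node-labelled graphs with $n$ vertices. This holds even if the remaining layers use all rooted filtrations of that order and all coefficient fields. Second, we identify the role of *node attribution*. For simplex dimension two, the tie-merging rule of [14] makes feedback unnecessary for separating any given pair (Proposition 2), whereas a pruned version of the rule attains every level of the hierarchy. Third, for persistence on clique complexes and fixed $k$ and $p$, we show that order-$k$ networks need $\Theta(n)$ topological layers in the worst case to match the pruned pairwise model (Theorem 4). Finally, we show that recursion through rank operators cannot be eliminated from rank logic, even when counting and all rank-free recursion are unrestricted (Corollary 5).

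## 2 Preliminaries

**Graphs and notation.** Graphs are finite, simple and node-labelled. We fix a prime $p$. For a graph with vertex set $V$, let $\Omega=V^{\le k}$ be the set of tuples of length at most $k$, including the empty tuple. Concatenation is written $ux$. We write 2-FWL for the folklore refinement of pairs, which is equivalent to 3-WL.

**Filtrations and persistence.** The clique complex $K(G)$ has the cliques of $G$ as its simplices. A filtration $\phi$ is a real function on simplices that is monotone under inclusion, and $K^a$ is its sublevel complex at $a$. Persistence diagrams are taken over a field, and pairs of lifetime zero are dropped.

**The base model.** By the *base model* we mean the implemented network of [14, Section 4], with simplices of dimension at most two and coefficients in $\mathbb F_p$. It stores a feature vector for each pair of vertices and applies equivariant layers with matrix multiplication [17]. A topology branch assigns to each simplex $\sigma$ an MLP of the mean feature over $\sigma\times\sigma$, makes these values monotone, and computes the finite persistence pairs.

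Let $V_{q,a}$ be the union of the $q$-simplices of value $a$. Under *tie-merging*, a pair $(a,b)$ in degree $q$ involves the nodes
$$V_{q,a}\cup V_{q+1,b}.$$
Each node $v$ receives an attention-weighted mean $t_v$ of the embedded lifetimes of the pairs that involve it. These vectors and a graph-level summary are fused into the pair features. A branch is *inactive* if its fusion map is zero. Widths and the number of equivariant layers are unrestricted.

**Simultaneous similarity.** Two families of square matrices $(A_R)_R$ and $(A'_R)_R$ are *similar* over a field if one invertible $X$ satisfies $XA_R=A'_RX$ for all $R$.

## 3 Networks with Topological Feedback

We use a weak model for upper bounds and a strong one for lower bounds.

**Pruned tie-merging.** Call a simplex *effective* if its boundary is not a linear combination of boundaries of simplices of smaller value. These are exactly the simplices that kill a class under some way of breaking ties. Let $V^-_{q,a}$ be the union of the effective $q$-simplices of value $a$. The *pruned model* is the base model with involved nodes
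$$V_{q,a}\cup V^-_{q+1,b}.$$
The rule uses no vertex order, so it is equivariant. It is computable by Gaussian elimination, and it agrees with the original rule when there are no ties.

**General networks.** A *feature* $c$ of order $k$ assigns a value to each tuple in $\Omega$, in every graph. The initial feature records labels, equalities and adjacencies. For a tuple $z$ of any length, its *pattern* $c[z]$ is the indexed family of all values $c(z_{i_1},\dots,z_{i_m})$ with $m\le k$. In $c[u,x]$ and $c[u,x,y]$ we also record the lengths of the parts. Every layer replaces $c(u)$ by $c[u]$ together with further information.

- An *equivariant layer* adds the multiset $\{\!\{c[u,x]:x\in\Omega\}\!\}$.
- A *topological layer* adds the similarity class, over every prime field, of the family of $\Omega\times\Omega$ matrices
$$A^u_R(x,y)=\mathbf 1\{c[u,x,y]=R\},$$
where $R$ ranges over all patterns.
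- A *clique layer* adds one persistence diagram for every field, every degree and every real function $\rho$ of patterns. The complex consists of the cliques with at most $k$ vertices. The value of $\sigma$ is the maximum of $\rho(c[u,x])$ over all orderings $x$ of nonempty faces of $\sigma$.

An *order-$k$ network* is a finite sequence of layers, followed by any function of the feature of the empty tuple. It bounds every neural architecture whose layers are functions of the information above. Our topological layer is modelled on a round of the invertible-map refinement [8, 6]. We call $u$ its *root*.

**Lemma 1 (Scope of the model).**

*(a) Suppose a filtered complex on $V$ has simplices with at most $k$ vertices, and that membership and filtration value of an ordered simplex $x$ are functions of $c[u,x]$. Then the similarity class of $(A^u_R)_R$ over a field determines the filtered chain complex over that field up to isomorphism. In particular, a topological layer determines the output of a clique layer.*

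*(b) A pruned model with $L$ active branches is simulated by an order-3 network with $L$ clique layers.*

The proof is in Appendix B.1. Part (a) covers, for example, Vietoris–Rips complexes of learned metrics up to dimension $k-1$, with any number of filtrations for each root.

### 3.1 Expressivity Analysis

We begin with how much depth the two pairwise models can use.

**Proposition 2 (Upper bounds on depth).** *Let $G,H$ have $n$ vertices.*

*(a) If a base model of any depth separates them, then so does an order-3 network with equivariant layers and one clique layer.*

*(b) If a pruned model of any depth separates them, then so does an order-3 network with equivariant layers and at most $n$ clique layers.*

Tie-merged node features never refine the stable 2-FWL colours; the details are in Appendix B.2. Our main result shows that after pruning, every additional layer matters.

**Theorem 3 (Strict depth hierarchy).** *For every prime $p$ and all $k\ge3$ and $L\ge1$, there are node-labelled graphs $G^0,G^1$ with at most $k^{O(L\log p)}$ vertices such that:*

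1. *a pruned model over $\mathbb F_p$ with $L$ active branches separates them;*
2. *no network of order at most $k$ with fewer than $L$ topological layers separates them, however many equivariant layers it has.*

Section 4 gives the construction. For $L\ge2$, Proposition 2(a) shows that no base model separates this pair.

For fixed $k$ and $p$, the depth in Theorem 3 is logarithmic in the number of vertices. On clique complexes it can be made linear, which matches Proposition 2(b).

**Theorem 4 (Linear depth on clique complexes).** *For every prime $p$ and all $k\ge3$ and $L\ge1$, there are node-labelled graphs with $O(p^3k^4L)$ vertices that a pruned model over $\mathbb F_p$ separates with $L$ active branches. No order-$k$ network consisting of equivariant layers and fewer than $L$ clique layers separates them.*

The proof is in Appendix D.

To state the logical consequence, let $\mathcal L_L$ be infinitary logic with finitely many variables, counting quantifiers, and linear-algebraic operators nested at most $L$ deep. Such an operator tests a similarity-invariant property, over some field, of a family of 0/1 matrices that are indexed by tuples and defined by formulas with parameters (compare [6]). The nesting of all other quantifiers is unrestricted.

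**Corollary 5 (Nested rank operators).** *For every prime $p$ and every $L\ge1$, some first-order sentence with counting and $L$ nested rank operators over $\mathbb F_p$ is equivalent to no sentence of $\mathcal L_{L-1}$ on finite labelled graphs. Some sentence of fixed-point logic with rank over $\mathbb F_p$ is equivalent to no sentence of $\bigcup_L\mathcal L_L$.*

The proof is in Appendix C.6.

## 4 Construction

**Overall plan.** The graphs alternate two gadgets. A *lock* holds a sum modulo $p$, which homology can evaluate but counting cannot. A *majority gate* holds a comparison, which counting can evaluate but which we hide from linear algebra in characteristic $p$. Each branch must then wait for the other.

### 4.1 Locks

Locks are a two-dimensional form of the Cai–Fürer–Immerman construction over $\mathbb F_p$ [3, 11]. Set $r=8k+1$. Triangulate the $r\times r$ square torus by adding parallel diagonals, and let $E$ and $F$ be its edges and faces. Orient the faces coherently and the edges arbitrarily, with incidence signs $[f:e]$. Fix a vertex, edge and face $v_0\subset e_0\subset f_0$.

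For $\alpha\in\mathbb F_p^E$, put $\delta\alpha(f)=\sum_e[f:e]\alpha(e)$, so that $\sum_f\delta\alpha(f)=0$. A set of faces is *connected* if it is connected through shared edges. Routing along a spanning tree gives the following fact.

> **(R)** If $\nu\in\mathbb F_p^F$ has sum zero and is supported on a connected set $\Phi$, then $\nu=\delta\alpha$ for some $\alpha$ supported on edges with both faces in $\Phi$.

The *core* of a lock has three kinds of vertices:

- the vertices $v$ of the torus;
- *edge copies* $(e,a)$, with $a\in\mathbb F_p$;
- *face copies* $(f,\eta)$, where $\eta$ assigns elements of $\mathbb F_p$ to the three edges of $f$.

Join $v$ to every copy of an edge or face containing it. Join $(e,a)$ to $(f,\eta)$ when $e\subset f$ and $\eta(e)=a$.

The lock also has *gates* $(f,s)$ for $f\in F$ and $s\in\mathbb F_p$. Each face copy $(f,\eta)$ is joined to the gate $(f,\delta\eta)$, where $\delta\eta=\sum_e[f:e]\eta(e)$. Node labels record the kind of each vertex and identify $v_0$ and the copies of $e_0$ and $f_0$.

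Each $\alpha\in\mathbb F_p^E$ defines an automorphism, called a *gauge*. It adds $\alpha$ to edge and face copies and adds $\delta\alpha$ to gates.

**Lemma 6 (Opening locks).** *Consider a graph containing locks with disjoint cores, in which every triangle lies in a core. Suppose the node features record the labels and a set of selected face copies. One active branch of the pruned model can flag copies of $f_0$ with the following guarantee. In any lock where the selected copies of each $f\ne f_0$ are those with $\delta\eta=\mu(f)$, the copy $(f_0,\eta)$ is flagged exactly when*
$$\delta\eta+\sum_{f\ne f_0}\mu(f)\ne0.$$

The proof, which uses a filtration with four values, is in Appendix C.1.

### 4.2 Majority gates

Let $I,J$ be disjoint finite sets. Give each partial matching $M$ between them a weight in $\mathbb F_p$, with total weight one, and write $\mathbb E$ for the weighted sum. The weights form a *$d$-design* if
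$$\mathbb E\big[Q(M)\,\mathbf 1\{z\text{ is unmatched in }M\}\big]=0$$
for every $z\in I\cup J$ and every polynomial $Q$ of degree less than $d$ in the edge indicators of $M$. A design imitates a bijection, even when none exists.

**Lemma 7 (after Beame and Riis [2]).** *For every $j\ge0$ there is a $2^j$-design with $|I|-|J|=p^{j+1}$ and $|I|+|J|=(p+2)^{j+1}$.*

Appendix C.2 includes a proof. From now on we fix this design for $j=\lceil\log_2 2k\rceil$.

### 4.3 The witness pair

Let $S_0$ be a single vertex, called a *leaf*, which is also its *top*. To build $S_h$, take a lock and a new top joined to all copies of $f_0$. For every gate and every $i\in I\cup J$, take a copy of $S_{h-1}$ and join its top to the gate. These copies are the *children* of the gate. A copy of $S_h$ inside $S_L$ is a *block of height $h$*. A vertex is *below* a face if it lies in a child of one of that face's gates.

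Let $\Gamma$ be the group generated by the gauges of all locks, which carry children along with their gates, and by the permutations of the children of each gate.

A *labelling* assigns a bit to each leaf. We define labellings $\lambda_h^0,\lambda_h^1$ of $S_h$ recursively, starting from $\lambda_0^b=b$. A gate in *standard form* is *on* if its children in $I$ carry $\lambda_{h-1}^1$ and its children in $J$ carry $\lambda_{h-1}^0$. It is *off* if these are reversed. Given *marks* $\mu\in\mathbb F_p^F$, we switch $(f,s)$ on exactly when $s=\mu(f)$. A gauge $\alpha$ changes the marks to $\mu+\delta\alpha$.

Let $\lambda_h^b$ have mark $b$ at $f_0$ and mark zero elsewhere, and set
$$G^b=(S_L,\lambda_L^b).$$
Labellings in the $\Gamma$-orbits of $\lambda_L^0$ and $\lambda_L^1$ are *admissible*.

### 4.4 What each layer can see

Let $u$ be a tuple of length at most $4k$. It *touches* a face $f$ of a lock if some entry is a copy of $f$, a copy of an edge of $f$, a gate of $f$, or a vertex below $f$. A face is *$u$-safe* if its row or its column of squares contains no touched face.

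At most $8k<r$ faces of a lock are touched, so some row and some column are untouched. The safe faces of each lock therefore form a connected set of at least $2r$ faces, and this set shrinks as $u$ grows. A gauge supported on edges with both faces safe fixes $u$. We call such a gauge *$u$-safe*.

A leaf is *$h$-visible from $u$* if it is not below a $u$-safe face of a height-$h$ block. For $1\le h\le L$ and arbitrary labellings, write
$$(\lambda,u)\approx_h(\lambda',u')$$
if some $\gamma\in\Gamma$ satisfies $\gamma u=u'$ and $\lambda'(\gamma\ell)=\lambda(\ell)$ for every leaf $\ell$ that is $h$-visible from $u$.

Since $\Gamma$ preserves touching, this is an equivalence relation. It passes to subtuples. It preserves the initial feature, because the leaves in $u$ are visible. Moreover, $\approx_{h+1}$ refines $\approx_h$: a height-$h$ block with a visible leaf contains an entry of $u$, so it lies below a touched face of its parent.

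For $|u|\le k$, let $\mathbf B_h(\lambda,u)$ be the family of matrices
$$B_R(x,y)=\mathbf 1\{(\lambda,uxy)\in R\},\qquad x,y\in\Omega,$$
indexed by the $\approx_h$-classes $R$, with the lengths of $x$ and $y$ recorded.

**Lemma 8 (Counting does not open a lock).** *Let $\lambda,\lambda'$ be admissible, $|u|\le k$, and $(\lambda,u)\approx_h(\lambda',u')$.*

*(a) Some length-preserving bijection $\theta$ of $\Omega$ satisfies $(\lambda,ux)\approx_h(\lambda',u'\theta(x))$ for all $x$.*

*(b) The families $\mathbf B_h(\lambda,u)$ and $\mathbf B_h(\lambda',u')$ are similar over every field of characteristic different from $p$.*

**Lemma 9 (Characteristic $p$ opens only one level).** *Let $\lambda,\lambda'$ be admissible, $|u|\le k$, $h<L$, and $(\lambda,u)\approx_{h+1}(\lambda',u')$. Then $\mathbf B_h(\lambda,u)$ and $\mathbf B_h(\lambda',u')$ are similar over $\mathbb F_p$.*

Lemma 9 is the central step. The design supplies a linear map that switches a gate, but this map need not be invertible. We split $\mathbb F_p^\Omega$ into summands on each of which invertibility can fail at no more than $k$ faces. On each summand, a different gauge moves the discrepancy away from those faces. Both lemmas are proved in Appendices C.3–C.5.

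*Proof of Theorem 3.* Each level multiplies the number of vertices by $O(p^3k^2(|I|+|J|))=k^{O(\log p)}$. This gives the size bound.

For the upper bound, give each top a bit, initially zero except that leaves hold their labels. Repeat the following round $L$ times.

1. Declare a gate on if most of its children's tops have bit one.
2. Select the face copies adjacent to gates that are on, and apply Lemma 6.
3. Give each non-leaf top bit one exactly when it has a selected and flagged neighbour.

Everything except Lemma 6 is message passing, which the equivariant layers perform exactly on a finite set of inputs. Since $|I|>|J|$, induction shows that from round $h$ onward a block labelled $\lambda_h^b$ has bit $b$. The top of $S_L$ is the only top not adjacent to a gate, and reading its bit separates $G^0$ from $G^1$.

For the lower bound, suppose a feature is $\approx_h$-invariant on admissible labellings. Then its patterns are invariant too. By Lemma 8(a), an equivariant layer preserves this invariance. Each matrix $A_R^u$ is a fixed sum of members of $\mathbf B_h(\lambda,u)$. Lemmas 8(b) and 9 therefore show that, for $h<L$, a topological layer produces an $\approx_{h+1}$-invariant feature.

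The initial feature is $\approx_1$-invariant, so after at most $L-1$ topological layers the feature is $\approx_L$-invariant. No leaf is $L$-visible from the empty tuple. Hence the outputs on $G^0$ and $G^1$ agree. □

## 5 Conclusion

The number of alternations between equivariant and topological layers is a resource that no fixed tensor order replaces. A pairwise network attains every level of the resulting hierarchy once its attribution rule excludes simplices that cannot kill a class. These results concern the existence of separating parameters and make no claim about training. They also concern field coefficients only. We leave open whether the logarithmic depth of Theorem 3 can be raised to polynomial depth against general topological layers.

## A Related Works

**Persistent homology in graph networks.** Horn et al. [12] return zero-dimensional persistence features to nodes, and Jones et al. [14] bring node attribution to equivariant networks on clique complexes. The analyses in [1, 13] concern persistence descriptors. Franco et al. [10] run message passing along the steps of a filtration. We know of no earlier separation between consecutive numbers of persistence layers that holds against arbitrary fixed order.

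**Linear algebra and graph isomorphism.** The case $L=1$ of Theorem 3 is a homological form of the fact that rank operators decide the Cai–Fürer–Immerman problem [7]. The use of semisimplicity in the wrong characteristic, as in Lemma 8(b), follows [6]; see also [9]. Lichter [16] constructs similarities in the critical characteristic from linear combinations of near-isomorphisms, and [5] combines the two methods. Our map $T_g$ in Appendix C.5 follows that idea, with weights from the pigeonhole designs of [2].

**Nesting of operators.** Without counting, nested solvability quantifiers over a prime field admit normal forms that merge them [4]. The hierarchies of [15] bound the arity of generalized quantifiers and count every quantifier. The question of whether rank operators can simulate fixed-point induction goes back to [7] and is recorded in [11]. Corollary 5 addresses the setting in which all induction without rank operators is free and arity is unrestricted.

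**Positioning of our work.** The new ingredients are the alternation of locks with majority gates, and the decomposition in Lemma 9 that turns possibly singular switching maps into one invertible map.

## B Deferred Proofs from Section 3

### B.1 Proof of Lemma 1

(a) Let $U_q^a$ be the span of the ordered $q$-simplices of value at most $a$. Let $N_q^a\subseteq U_q^a$ be spanned by the vectors $x+x'$, where $x'$ arises from $x$ by exchanging two entries. Then $U_q^a/N_q^a$ is the oriented chain group of $K^a$.

Both subspaces are sums of images of linear combinations of the $A_R^u$. The alternating face map is also such a combination, since its entries depend only on equalities between tuple entries. In each case the coefficients depend only on $R$. A similarity therefore preserves these subspaces and commutes with the boundary, so it induces an isomorphism of filtered chain complexes. Similarity over a prime field extends to every field of that characteristic.

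(b) Equivariant layers of order 3 simulate the pairwise layers, and the empty root gives the diagram of a branch.

To test whether a $q$-simplex $\sigma$ is effective, take an ordering of $\sigma$ as root. Let $K'$ consist of the $(q-1)$-skeleton and all simplices of smaller value than $\sigma$. The inclusion $K'\subset K'\cup\{\sigma\}$ is a step of a rooted filtration. It lowers the $(q-1)$-st Betti number exactly when $\sigma$ is effective. One clique layer performs all these tests, and a subsequent equivariant layer determines every $t_v$. □

### B.2 Proof of Proposition 2

Let $\chi$ be the stable 2-FWL colouring, with colours comparable across $G$ and $H$. If its histograms differ, equivariant layers already separate the graphs. Otherwise, call pair features *determined* if they are the same function of $\chi$ in both graphs. The input is determined, pairwise equivariant layers preserve this property, and determined features give equal outputs.

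(a) Suppose determined features enter a branch. The colour $\chi(v,v)$ determines the colour patterns of all triples containing $v$. It therefore determines membership of $v$ in each $V_{q,a}$ with $q\le2$. If the two diagrams agree, the fused features are again determined.

Since the outputs differ, some branch receives determined features and produces different diagrams. Its filtration is a function of $\chi$, so one clique layer after computing $\chi$ separates the graphs.

(b) Process the branches in order, keeping the features determined by the current $\chi$.

- If the diagrams differ, spend one clique layer and stop.
- If they agree and $t_v$ is a common function of $\chi(v,v)$, spend no layer.
- Otherwise, compute $t_v$ with one clique layer as in Lemma 1(b), add it to the vertex colours, and stabilize $\chi$ again.

In the third case, either the histograms now differ and we stop, or the common number of vertex colours increases. That number can increase at most $n-1$ times, so at most $n$ clique layers are used. □

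## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 6 (Opening locks)

Each face copy $\tau$ is the centre of a disc $D_\tau$ of six triangles, oriented like the underlying face. For a copy $\tau$ of $f_0$, let $\sigma_\tau$ be the triangle of this disc that contains $v_0$ and a copy of $e_0$. Define a filtration as follows.

| Value | Simplices |
|---|---|
| 0 | simplices containing no face copy |
| 2 | the triangles $\sigma_\tau$ |
| 4 | triangles at unselected copies of faces $f\ne f_0$ |
| 1 | all other simplices |

This function is monotone and depends only on the multiset of node states in a simplex. With one-hot states on the diagonal, the mean over $\sigma\times\sigma$ determines that multiset. The filtration MLP can therefore realize it by finite interpolation. We flag $\tau$ when $\sigma_\tau$ is effective.

*The branch computes the flags.* In degree one, births occur at 0 or 1, and deaths at 1, 2 or 4. Thus lifetime two identifies the pairs $(0,2)$.

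The kernel of $H_1(K^1)\to H_1(K^2)$ is spanned by the classes of the $\partial\sigma_\tau$. Each is homologous in $K^1$ to $\partial D_\tau$, which lies in $K^0$. So every bar dying at 2 is born at 0, and such a bar exists whenever some $\sigma_\tau$ is effective.

These bars involve $V_{1,0}\cup V^-_{2,2}$, and $V_{1,0}$ contains no face copy. Use uniform attention. Embed lifetime two in degree one as $(1,0)$, and all other occurring pairs as zero. Then $t_\tau\ne0$ exactly when $\tau$ is flagged. Layer normalization preserves this distinction, and the fusion MLP can record it.

*The flags test the sum.* Suppose $\sigma_\tau$ is not effective, where $\tau=(f_0,\eta)$. Then some 2-cycle $z$ consists of $\sigma_\tau$, with coefficient one, and triangles of value one. Since cores are disjoint, we may take $z$ inside one core.

Each interior edge of a disc lies in exactly two triangles, so $z=\sum_{\tau'}z_{\tau'}D_{\tau'}$. Here $z_\tau=1$, the other copies of $f_0$ have coefficient zero, and all remaining copies with nonzero coefficient are selected. For every edge copy $(e,a)$, the cycle condition gives
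$$\sum_{(f,\eta'):\ e\subset f,\ \eta'(e)=a}[f:e]\,z_{(f,\eta')}=0.$$
Summing over $a$ shows that adjacent faces have the same total coefficient. Hence every face has total coefficient one. Multiplying instead by $a$ and summing over all $(e,a)$ gives
$$\delta\eta+\sum_{f\ne f_0}\mu(f)=0.$$

Conversely, suppose this equation holds. By (R), applied to $F\setminus\{f_0\}$, we can extend $\eta$ to $\alpha\in\mathbb F_p^E$ with $\delta\alpha=\mu$ off $f_0$. The discs of the copies $(f,\alpha|_f)$ form an oriented torus, and all its triangles except $\sigma_\tau$ have value one. So $\sigma_\tau$ is not effective. □

### C.2 Proof of Lemma 7 (Designs)

Let $|C|=p+1$. For $j=0$, take $I=C$ and $|J|=1$, and give weight one to each single edge.

Given a $d$-design between $I$ and $J$, we construct a $2d$-design between
$$I'=(C\times I)\sqcup J\qquad\text{and}\qquad J'=(C\times J)\sqcup I.$$
This multiplies the difference of the sizes by $p$ and their sum by $p+2$.

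Take a matching $M$ and a function $s:I\cup J\to C$ that is constant on each edge of $M$. Form the matching with

- a *star edge* from $(s(z),z)$ to $z$, for every $z\in I\cup J$;
- a *cross edge* from $(c,a)$ to $(c,b)$, for every $ab\in M$ and every $c\ne s(a)$.

Each pair $(M,s)$ contributes the weight of $M$. The number of choices of $s$ is a power of $p+1$, so the total weight is one.

For a matching $N$ between $I'$ and $J'$, let $w_N(M)\in\mathbb F_p$ count the functions $s$ for which the new matching contains $N$. We claim that $w_N$ is a polynomial of degree at most $|N|/2$.

We may assume that the pairs $ab$ underlying the cross edges of $N$ are disjoint, since otherwise $w_N=0$. Each such pair contributes a constant times $\mathbf 1\{ab\in M\}$. The constant is $p=0$ unless $N$ has at least two edges over $\{a,b\}$.

The remaining edges of $N$ are star edges. They prescribe values $s(z)=c_z$ on sets $I_0\subseteq I$ and $J_0\subseteq J$, and they contribute
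$$\prod_{a\in I_0}\Big(1-\sum_{b\in J_0:\ c_b\ne c_a}\mathbf 1\{ab\in M\}\Big).$$
On matchings this equals the symmetric product over $J_0$, so it has a representation of degree at most $\min(|I_0|,|J_0|)$. The claim follows.

It remains to test the design condition on monomials $N$ with $|N|<2d$. Only points $(c,z)$ can be unmatched. This happens exactly when $z$ is unmatched in $M$ and $s(z)\ne c$, and then $s(z)$ is independent of all other choices.

The contribution is zero if $N$ has a cross edge over $z$ or prescribes $s(z)=c$. It is also zero if $N$ has no edge over $z$, since there are then $p$ choices for $s(z)$. In the remaining case, remove the star edge over $z$ to obtain $N_0$. The contribution is
$$\mathbb E\big[w_{N_0}(M)\,\mathbf 1\{z\text{ is unmatched}\}\big],$$
which vanishes because $\deg w_{N_0}\le d-1$. □

### C.3 A criterion for similarity

The following is a version of the semisimplicity argument of [6].

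**Lemma 10.** *Suppose $\Omega^2$ is coloured in two ways from a common set of colours, and that the following hold uniformly across both colourings.*

1. *The colour of $(x,y)$ determines whether $x=y$, and determines the colour of $(y,x)$.*
2. *For all colours $R,S$, the colour of $(x,y)$ determines the number of $w$ such that $(x,w)$ has colour $R$ and $(w,y)$ has colour $S$.*
3. *Each colour $R$ occurs the same number $n_R$ of times in both colourings, and $n_R$ is a power of $p$.*

*Then the two families of colour matrices are similar over every field of characteristic different from $p$.*

*Proof.* The two families are bases of rings with the same structure constants. They give representations $B,B'$ of one unital ring $\mathcal A$, with equal traces. For $a\in\mathcal A$, the integer matrices $B(a)$ and $B'(a)$ have the same traces of all powers, and hence the same characteristic polynomial.

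Let $\mathbb F$ be a prime field of characteristic different from $p$. The form $(a,b)\mapsto\operatorname{tr}B(ab)$ pairs each colour $R$ only with its transpose, with value $n_R$. It is therefore nondegenerate on $\mathcal A\otimes\mathbb F$. The Jacobson radical lies in the kernel of this form, because nilpotent matrices have trace zero. So $\mathcal A\otimes\mathbb F$ is semisimple.

Each central idempotent is a scalar multiple of the image of an element of $\mathcal A$. It thus has the same characteristic polynomial, and the same rank, in both representations. These ranks determine a module over a semisimple algebra up to isomorphism. □

### C.4 Proof of Lemma 8

*Normal form.* Applying an element of $\Gamma$ to either pair does not affect the claims. We may therefore assume that $u=u'$, and that $\lambda$ and $\lambda'$ agree except below the $u$-safe faces of height-$h$ blocks.

No entry of $u$ lies below these faces. By admissibility, permutations of children and symmetries inside children bring their gates to standard form. The two labellings are now described by marks $\mu,\mu'$ on the safe faces. More generally, any marks $\nu$ on these faces define a labelling $\lambda^\nu$.

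Let $P$ be the $p$-group of $u$-safe gauges of the height-$h$ locks. An element $\alpha\in P$ fixes $u$ and carries $\lambda^\nu$ to $\lambda^{\nu+\delta\alpha}$.

*A finer relation.* For $|uz|\le4k$, write $(\nu,z)\equiv(\nu',z')$ if some $\alpha\in P$ satisfies $\alpha z=z'$ and $\nu+\delta\alpha-\nu'$ is supported on $uz$-safe faces. This is an equivalence relation. It implies $(\lambda^\nu,uz)\approx_h(\lambda^{\nu'},uz')$, and $(\mu,\emptyset)\equiv(\mu',\emptyset)$.

*Extension.* Suppose $(\nu,z)\equiv(\nu',z')$ and $|uz|+m\le4k$. We claim that some bijection $\theta$ of $V^m$ satisfies $(\nu,zw)\equiv(\nu',z'\theta(w))$ for all $w$.

After applying the witness, we may assume that $z=z'$ and that $\nu-\nu'$ is supported on $uz$-safe faces. Let $O\subseteq V^m$ be an orbit of the $uz$-safe gauges in $P$. The $uzw$-safe faces are the same for all $w\in O$. Choose one of them in each height-$h$ lock. By (R), some $uz$-safe gauge $\alpha_O$ satisfies $\nu+\delta\alpha_O=\nu'$ away from the chosen faces. Defining $\theta=\alpha_O$ on each orbit $O$ proves the claim. Taking $z$ empty gives (a).

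For (b), colour $(x,y)$ by the lengths of $x$ and $y$ and by the $\equiv$-class of $(\mu,xy)$, respectively $(\mu',xy)$. Condition 1 of Lemma 10 is immediate. Extension gives condition 2, since $|uxyw|\le4k$, and it also shows that each colour occurs equally often in both colourings.

Within one colouring, the class of $xy$ is its orbit under the subgroup
$$\{\alpha\in P:\delta\alpha\text{ is supported on }uxy\text{-safe faces}\}.$$
Its size is therefore a power of $p$, and Lemma 10 applies. The members of $\mathbf B_h$ are corresponding sums of these colour matrices. □

### C.5 Proof of Lemma 9

Use the normal form of Appendix C.4 at height $h+1$, with marks $\mu,\mu'$ and gauge group $P$. In this proof, "face" means a $u$-safe face of a height-$(h+1)$ block, and "gate" means a gate of such a face.

A *state* $s$ declares each gate on or off, in standard form. It defines a labelling, which need not be admissible, and hence matrices $B_R^s$ on $W=\mathbb F_p^\Omega$, indexed by the $\approx_h$-classes. Marks are particular states. A linear map $X$ *takes $s$ to $s'$* if $XB_R^s=B_R^{s'}X$ for all $R$. Each $\alpha\in P$ takes $\mu$ to $\mu+\delta\alpha$.

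*Step 1: Switching one gate.* Fix a gate $g$. For a matching $M$ between $I$ and $J$, let $\gamma_M\in\Gamma$ exchange the matched children of $g$. Let $\Pi_M$ be the projection onto the span of the tuples with no entry in an unmatched child of $g$. These two maps commute. Put
$$T_g=\mathbb E[\gamma_M\Pi_M].$$
We claim that $T_g$ takes every state $s$ to the state $s'$ obtained by switching $g$.

The permutation $\gamma_M$ fixes $u$. It carries the labelling of $s$ to that of $s'$, except on the unmatched children. These children are height-$h$ blocks, so if $x$ and $y$ avoid them, none of their leaves is $h$-visible from $uxy$. Writing $B=B_R^s$ and $B'=B_R^{s'}$, we obtain
$$\Pi_M\gamma_MB\,\Pi_M=\Pi_MB'\gamma_M\Pi_M.$$
Consequently,
$$T_gB-B'T_g=\mathbb E\big[\gamma_M\Pi_MB(1-\Pi_M)\big]-\mathbb E\big[(1-\Pi_M)B'\gamma_M\Pi_M\big].$$

Each entry of $\gamma_M\Pi_M$ is zero or a monomial of degree at most $k$ in the edge indicators. If a tuple meets the children $z_1,\dots,z_m$ of $g$, where $m\le k$, then its diagonal entry in $1-\Pi_M$ is
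$$\sum_{i=1}^m\mathbf 1\{z_i\text{ is unmatched}\}\prod_{j<i}\mathbf 1\{z_j\text{ is matched}\}.$$
Being matched is a linear function of the edge indicators. Every entry on the right-hand side is thus a sum of terms $\mathbb E[Q\,\mathbf 1\{z\text{ is unmatched}\}]$ with $\deg Q\le2k-1$. These vanish by the choice of the design, which proves the claim.

*Step 2: Splitting the space.* The maps $T_g$ commute, because different gates have disjoint children. They belong to a finite monoid, so there is an even $N>0$ such that every $T_g^N$ is idempotent (the Fitting decomposition). Since $N$ is even, $T_g^N$ commutes with every $B_R^s$.

For a face $f$, let $e_f$ be the product of the $T_g^N$ over its gates. Conjugation by a gauge permutes these factors, so $e_f$ also commutes with $P$. For a set $\Phi$ of faces, put
$$W_\Phi=\operatorname{im}\Big(\prod_{f\in\Phi}(1-e_f)\prod_{f\notin\Phi}e_f\Big).$$
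Then $W=\bigoplus_\Phi W_\Phi$. Each summand is invariant under $P$, all $T_g$ and all $B_R^s$. We need two further facts.

- *If $g$ belongs to a face outside $\Phi$, then $T_g$ is invertible on $W_\Phi$.* Indeed, $T_g^N$ is the identity there.
- *If $|\Phi|>k$, then $W_\Phi=0$.* Each tuple has no entry below some $f\in\Phi$. The design has total weight one, so $e_f$ fixes this tuple and $1-e_f$ kills it.

*Step 3: Moving the discrepancy.* Let $|\Phi|\le k$. Each height-$(h+1)$ lock has a safe face outside $\Phi$. By (R), some $\alpha_\Phi\in P$ satisfies $\mu+\delta\alpha_\Phi=\mu'$ on $\Phi$.

Let $\mathcal D_\Phi$ be the set of gates at which the states $\mu+\delta\alpha_\Phi$ and $\mu'$ differ. All of them belong to faces outside $\Phi$. The map
$$X_\Phi=\Big(\prod_{g\in\mathcal D_\Phi}T_g\Big)\alpha_\Phi$$
takes $\mu$ to $\mu'$ by Step 1, and restricts to an automorphism of $W_\Phi$ by Step 2. The direct sum of these restrictions is the required similarity. □

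### C.6 Proof of Corollary 5

The graphs $G^b$ use a fixed set of labels. Majority and selection are definable with counting. Effectiveness of $\sigma_\tau$ compares the ranks of two definable submatrices of the edge–triangle incidence matrix. Signs may be ignored: if vertices are ordered by kind, each sign depends only on the kind of the edge, and it disappears after rescaling rows.

Thus $L$ rounds of the procedure in Section 4.4 are expressed by one sentence, independent of $k$, with $L$ nested rank operators. An inflationary fixed point handles all $L$ at once, by assigning a bit to a top when all its children have received theirs.

Now take a sentence of $\mathcal L_{L-1}$ with at most $k$ variables, and construct $G^0,G^1$ for this $k$. By induction on subformulas, a formula of operator depth $j<L$ is $\approx_{j+1}$-invariant on admissible labellings. Boolean combinations preserve invariance, Lemma 8(a) handles counting quantifiers, and Lemmas 8(b) and 9 handle linear-algebraic operators. So the sentence does not separate $G^0$ from $G^1$. Both statements follow. □

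## D Linear Depth on Clique Complexes

We prove Theorem 4 by letting locks share their inputs.

**The graphs.** Let $F'=F\setminus\{f_0\}$. For each *stage* $0\le t\le L$ and each $j\in F'$, take a *wire* $(t,j)$, consisting of the vertices $(t,j,s)$ with $s\in\mathbb F_p$. For $t\ge1$, also take a lock $C(t,j)$. Identify its gates $(f,s)$, for $f\in F'$, with the vertices $(t-1,f,s)$. Identify its gates $(f_0,s)$ with the vertices $(t,j,s)$.

Labels additionally record stages and declare the vertices $(0,j,0)$ to be on. Fix $j_0\in F'$, and obtain $H^b$ by labelling $(L,j_0,b)$ as the *target*, for $b\in\{0,1\}$. There are $O(p^3k^4L)$ vertices, and all triangles lie in cores.

**Upper bound.** Suppose that in every wire of stage $t-1$ exactly the vertex with $s=0$ is on. Select the adjacent face copies in the locks of stage $t$. By Lemma 6, the unflagged copies of $f_0$ in these locks are those with $\delta\eta=0$. They identify the vertices $(t,j,0)$, which we switch on. After $L$ rounds, the target is on exactly when $b=0$.

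**The invariant.** Consider permutations $\gamma$ that apply a gauge $\alpha_C$ to each core and, independently, translate each wire $w$ by some $a_w\in\mathbb F_p$. They form an abelian $p$-group. The *defect* of $\gamma$ at a face $f$ of $C$ is $\delta\alpha_C(f)-a_w$, where $w$ is the wire at that face. All adjacencies are preserved, except those between the copies of a defective face and its wire. The defects in a lock sum to minus the total translation of its wires.

Define safety as before, except that wire vertices touch no faces. For $0\le t<L$, write $(b,u)\sim_t(b',u')$ if some such $\gamma$

- maps $u$ to $u'$;
- fixes all wires of stage at most $t$ pointwise;
- translates the target wire by $b'-b$;
- has defects only at $u$-safe faces.

These equivalence relations pass to subtuples and preserve the initial feature, and $\sim_{t+1}$ refines $\sim_t$. The empty tuples of $H^0$ and $H^1$ are $\sim_{L-1}$-equivalent.

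Extension holds for total length at most $4k$. On each orbit of new tuples under the $u$-safe gauges of the cores, compose the witness with a safe gauge that moves the defects of each lock to one face that remains safe. Hence equivariant layers preserve $\sim_t$-invariance.

For fixed $(b,u)$, the classes of extensions are orbits of subgroups of a $p$-group. Lemma 10 therefore applies as in Appendix C.4. By Lemma 1(a), equivalent roots give isomorphic filtered chain complexes over $\mathbb Q$, for every filtration defined by a $\sim_t$-invariant feature.

**One clique layer advances one stage.** Let the feature be $\sim_t$-invariant, with $t+1<L$. Let $\gamma$ witness $(b,u)\sim_{t+1}(b',u')$, where $|u|\le k$. For each lock $C$ we construct a witness $\gamma_C$ for $\sim_t$ that has no defect in $C$.

If $C$ has stage at most $t+1$, its total defect is already zero. Otherwise it has stage $i\ge t+2$. Choose $f\in F'$ such that $f$ is $u$-safe in every lock, and neither the wire $(i-1,f)$ nor the core of $C(i-1,f)$ contains an entry of $u$. This is possible because some row is untouched in all locks. That row has $2r$ faces, of which we exclude at most $k+1$.

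Adjust the translation of this wire so that the total defect of $C$ becomes zero. The wire has stage strictly between $t$ and $L$, and the adjustment changes defects only at safe faces. We therefore still have a witness for $\sim_t$.

In either case, (R) now supplies a safe gauge that removes all defects in $C$. The resulting $\gamma_C$ witnesses $(b,ux)\sim_t(b',u'\gamma_C(x))$ for every $x\in\Omega$ with entries in the core of $C$. It is thus an isomorphism between the two filtered cores, for every filtration of the clique layer.

Finally, write $\partial_q^a$ for the boundary matrix of $K^a$. Write $\partial_q^{a',>a}$ for the restriction of $\partial_q^{a'}$ to the rows of value greater than $a$. Over any field, the persistent Betti numbers are
$$\beta_q^{a,a'}=\dim C_q(K^a)-\operatorname{rk}\partial_q^a-\operatorname{rk}\partial_{q+1}^{a'}+\operatorname{rk}\partial_{q+1}^{a',>a}.$$

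The submatrices of $\partial_2$ split into blocks indexed by the cores, so their ranks agree in the two graphs. The matrix $\partial_1$ is totally unimodular, so its submatrices have the same ranks over every field. These ranks and the simplex counts agree by the filtered isomorphism over $\mathbb Q$. There are no higher simplices.

All diagrams therefore agree, and the output of the clique layer is $\sim_{t+1}$-invariant. After at most $L-1$ clique layers the feature is $\sim_{L-1}$-invariant, so the outputs on $H^0$ and $H^1$ coincide. □
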